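# Long memory gives Tabular Policy Gradient square-root regret under changing rewards

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Policy gradient methods improve a parameterized policy by following the gradient of its expected return. In the simplest of them the parameters are the action probabilities, and every gradient step is followed by a Euclidean projection. Dim and Mansour studied this method in finite horizon Markov Decision Processes (MDPs). They bounded its regret over $K$ episodes by $\widetilde O(K^{5/6})$ times a distribution mismatch coefficient.

Their update is online gradient ascent [Zinkevich 2003], which has $O(\sqrt K)$ regret on an *arbitrary* sequence of Lipschitz concave objectives. Their analysis, however, needs the same reward function in every episode. We ask how much of the online guarantee survives when the transitions are fixed and the rewards change arbitrarily, and how little of the update must be altered to recover it.

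The difficulty is that the gradient at a state is the action value multiplied by the probability of reaching the state. This probability moves as earlier states learn, so each state optimizes a wrongly weighted sum of its rewards. Algorithms designed for changing rewards remove the factor, typically by estimating it and dividing by it. We keep it, and allow only two changes. Different states may use different constant step sizes, and the step may start from a fixed weighted average of past iterates, which we call *memory*. Each state still sees only its own block of the gradient.

The answer depends on one integer. A state *influences* another if its action changes the probability of reaching the other. Let $L$ be the number of states in the longest chain of influences, so $L$ is at most the horizon $H$. For exact gradients, and for **every** transition function under which all policies reach all states, we determine the worst-case regret up to factors independent of $K$:

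- Without memory, the best choice of step sizes gives regret $\Theta(K^{L/(L+1)})$. If $L\ge2$ the step sizes must be unequal, since equal ones give linear regret.
- With memory, the best choice gives regret $\Theta(\sqrt K\log^{L-1}K)$. The upper bound puts weight $1-1/\log(eK)$ on the current iterate and spreads the rest over the past by a power law. The lower bound holds for every choice of averaging weights.

The second item is our main result. Up to logarithms, policy gradient recovers the optimal $\sqrt K$ rate of online learning without ever normalizing by a visitation probability.

The upper bounds also cover sampled gradients. With one episode per update the regret is $\widetilde O(K^{2/3})$ on the same MDPs, and it is sublinear on every finite horizon MDP.

### 1.1 Related Works

**Policy gradient with fixed rewards:** Agarwal et al. (2021) prove global convergence of projected policy gradient with exact gradients. Zhang et al. (2021) and Dim and Mansour bound the regret of sampled versions. These proofs use the value function as a potential, which is unavailable when the rewards change arbitrarily. Klein et al. (2024) exploit the finite horizon by training the later levels first.

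**MDPs with changing rewards:** Even-Dar et al. (2009) run an experts algorithm on the action values of each state. Neu et al. (2010) treat bandit feedback, assuming as we do that all policies reach all states. For unknown transitions, Jin et al. (2020) and Luo et al. (2021) obtain $\widetilde O(\sqrt K)$ regret by dividing by optimistic occupancy estimates. Levy et al. (2026) divide by visit counts and obtain $\widetilde O(H^{7/4}\sqrt{|S||A|K})$. As guarantees for the learning problem these are stronger than ours, but they do not apply to the unnormalized gradient. For that gradient, the closest analysis we know is by Srinivasan et al. (2018), in zero-sum games, and its corrected regret bound has a term linear in $K$. We know of no earlier sublinear bound when $L\geq2$.

**Online learning with hidden convexity:** The return is linear in the state-action occupancy measure, so our problem is hidden-convex. For such problems Ghai et al. (2022) prove $O(K^{2/3})$ regret for online gradient descent under a Hessian compatibility condition. Barakat et al. (2026) improve this to $O(\sqrt K)$, and give an incompatible example with linear regret. Soleymani et al. (2026) force linear regret by driving gradient descent around a loop. Our lower bounds use this loop idea, and our statement about equal step sizes is an instance of it. What is new in them is the exact dependence on the step size ratios and on the memory.

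**Techniques:** Separated time scales are classical in stochastic approximation [Borkar 1997], and were used for policy gradient in games by Daskalakis et al. (2020). Paying for one learner's instability with another's negative movement term comes from Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). Our averaging weights are the Grünwald–Letnikov coefficients of a fractional derivative [Lubich 1986], and fractional gradient methods have been studied for offline optimization [Hai and Rosenfeld 2019]. Lemma 3.6 is the sector condition of Dirichlet form theory [Ma and Röckner 1992] for these weights. Lemma 4.6 is an elementary analogue of the gain–phase relation of Bode (1945).

## 2 Model

We use the levelled MDP of Dim and Mansour. The non-terminal states $S$ are partitioned into levels $S_0=\{s_0\},S_1,\dots,S_{H-1}$, and the transition function $P$ moves from each level to the next. The action set $A$ has $|A|\ge2$, and every state is reachable under some policy. Episode $t\in\{0,\dots,K-1\}$ has its own reward function $r_t:S\times A\to[0,1]$. The reward sequence is arbitrary and fixed in advance.

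A policy $\pi$ assigns an action distribution $\pi_s$ to each state. Its value functions under $r_t$ are $V_t^\pi$ and $Q_t^\pi$, and $d_s^\pi$ is the probability that it visits $s$. For $0\le\rho\le\frac1{2|A|}$, let $\Pi_\rho$ be the set of policies whose action probabilities are all at least $\rho$. Let $prox_\rho$ be the Euclidean projection onto the corresponding set of action distributions.

**Definition 2.1** *The regret of the policies $\pi^0,\dots,\pi^{K-1}$ is*
$$Regret=\max_{u\in\Pi_0}\ \mathbb E\sum_{t=0}^{K-1}\Big(V_t^u(s_0)-V_t^{\pi^t}(s_0)\Big).$$

The performance difference lemma [Kakade and Langford 2002] states that for all policies $u,\pi$,
$$V_t^u(s_0)-V_t^\pi(s_0)=\sum_{s\in S}d_s^u\,\langle Q_t^\pi(s,\cdot),u_s-\pi_s\rangle. \tag{1}$$
(The version in Lemma A.3 of Dim and Mansour has an extra factor $1/H$, which does not belong with this normalization of $d$.)

**Mismatch:** Any policy can be optimal for some rewards, so we maximize the mismatch coefficient over the comparator as well:
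$$D_\rho=\max_{u\in\Pi_0}\ \max_{\pi\in\Pi_\rho}\ \max_{s}\ d_s^u/d_s^\pi .$$
Thus $D_0<\infty$ exactly when all policies reach all states with positive probability. For $\rho>0$, comparing trajectory probabilities gives $D_\rho\le\rho^{-(H-1)}$.

**Definition 2.2** *We write $s\to s'$ if two policies that differ only at $s$ give different values of $d_{s'}$. The rank $\ell(s)$ is the number of edges in the longest path of this graph that ends at $s$. The depth is $L=1+\max_s\ell(s)$.*

Edges lead to later levels, so $L\le H$. Changing a policy one state at a time shows that $d_s^\pi$ depends only on the blocks $\pi_{s'}$ with $s'\to s$.

**Gradients:** After episode $t$ the learner receives a vector $g^t$ such that, conditionally on the past,
$$\mathbb E\,g^t_{s,a}=d_s^{\pi^t}Q_t^{\pi^t}(s,a),\qquad \mathbb E\|g^t\|^2\le G^2 .$$
The *exact* gradient equals this mean, and we take $G^2=|A|H^3$. The *sampled* gradient, for $\rho>0$, is the one-episode estimator of Dim and Mansour. Its entry at a visited pair $(s,a)$ is the return from that pair onward divided by $\pi^t(a|s)$, and its other entries are zero. Since $\sum_s d_s^\pi=H$, we may take $G^2=|A|H^3/\rho$ in this case.

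**Notations:** Unmarked norms are Euclidean and logarithms are natural. The notation $\widetilde O$ hides powers of $\log K$. Constants in asymptotic statements may depend on the MDP's transition function, including $|S|$, $|A|$ and $H$.

## 3 Policy gradient with memory

A *memory law* is a probability distribution $\nu=(\nu_1,\nu_2,\dots)$ on the positive integers. Given $\nu$ and step sizes $\eta_s>0$, the algorithm takes $\pi^t$ to be uniform for all $t\le0$, and updates
$$\pi_s^{t+1}=prox_\rho\Big(\sum_{j\ge1}\nu_j\,\pi_s^{t+1-j}+\eta_s\,g_s^t\Big). \tag{2}$$
The case $\nu_1=1$ is the algorithm *without memory*. With equal step sizes it is the update of Dim and Mansour, with one episode per phase.

For a bounded sequence $x$ indexed by the integers, and for $\tau\ge1$, define
$$\partial x_t=x_t-\sum_{j\ge1}\nu_jx_{t-j},\qquad M(\tau)=\sum_{j\ge1}\nu_j\min(j,\tau).$$

In this section $D$ is any finite upper bound on $D_\rho$. The only property of the ranks that we use is that they increase along edges. A learner who does not know the influence graph may therefore replace $\ell(s)$ by the level of $s$, and $L$ by $H$. The proofs are in Appendix A.

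### 3.1 The weighted regret of a state

For $u,\pi\in\Pi_\rho$ let $w_s(\pi)=d_s^u/d_s^\pi$, and define
$$R_s=\sum_{t=0}^{K-1}w_s(\pi^t)\,\langle g_s^t,u_s-\pi_s^t\rangle .$$

**Lemma 3.1** *There is $u\in\Pi_\rho$ such that $Regret\le|A|H^2\rho K+\mathbb E\sum_sR_s$.*

We fix this $u$. A state does not observe its weight, but the weight moves only when a state of lower rank moves.

**Lemma 3.2** *Let $\Lambda=|A|HD^4/4$. For $\pi,\pi'\in\Pi_\rho$ we have $1/D\le w_s(\pi)\le D$ and*
$$(w_s(\pi)-w_s(\pi'))^2\le\Lambda\sum_{s'\to s}\|\pi_{s'}-\pi'_{s'}\|^2 .$$

We measure the movement of a state by its *energy*,
$$E_s=\sum_{t=1}^K\sum_{j\ge1}\nu_j\|\pi_s^t-\pi_s^{t-j}\|^2 .$$

**Lemma 3.3** *Assume $\nu_1\ge1/2$. Fix $s$, and let $w_t=w_s(\pi^t)$ and $f_t=\frac12\|u_s-\pi_s^t\|^2\in[0,1]$. Then*
$$\eta_sR_s\le-\sum_{t=1}^Kw_{t-1}\,\partial f_t-\frac{E_s}{4D}+2D\eta_s^2\sum_{t=0}^{K-1}\|g_s^t\|^2 . \tag{3}$$

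For constant weights the first sum telescopes. In general it behaves like the area enclosed by the curve $(w_t,f_t)$, which can grow with every loop.

### 3.2 Regret analysis without memory

One way to control this area is to make each state much faster than the states that influence it.

**Theorem 3.4** *Let $\nu_1=1$, $\epsilon=K^{-1/(L+1)}$ and $\eta_s=\epsilon^{L-\ell(s)}$. Then*
$$Regret\le|A|H^2\rho K+4|S|D^2G^2K^{\frac L{L+1}} .$$

Here each rank costs a power of $K$ in the step size. Memory reduces this cost to order $\log^2K$.

### 3.3 Regret analysis with power-law memory

For $K\ge3$ let $\gamma=1/\log(eK)<1/2$, and define $\nu$ by
$$1-\sum_{j\ge1}\nu_jz^j=(1-z)^{1-\gamma},\qquad\text{that is,}\qquad\nu_1=1-\gamma,\quad\nu_{j+1}=\frac{j-1+\gamma}{j+1}\,\nu_j . \tag{4}$$
The coefficients are positive, and letting $z\uparrow1$ shows that they sum to one.

**Theorem 3.5** *Use the memory law (4) and the step sizes $\eta_s=\eta B^{\ell(s)}$, where*
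$$B=2|S||A|HD^6\log^2(eK),\qquad\eta=\sqrt{\frac{|S|}{DB^{L-1}G^2K}} .$$
*Then for every reward sequence,*
$$Regret\le|A|H^2\rho K+5G\sqrt{|S|DB^{L-1}K}.$$

The strategy is to pay for the area with the negative energy terms in (3). Without memory this fails, because a slow loop encloses a fixed area with arbitrarily small energy. Under (4) the energy registers movement at every time scale, and it bounds the area up to a factor $1/\gamma$.

**Lemma 3.6** *Under (4) we have $M(K)\le e$. For finitely supported real sequences $\phi,\xi$ on the integers,*
$$\Big|\sum_t\phi_t\,\partial\xi_t\Big|\le\frac1\gamma\sqrt{F(\phi)F(\xi)},\qquad\text{where}\quad F(\phi)=\frac12\sum_t\sum_{j\ge1}\nu_j(\phi_t-\phi_{t-j})^2 .$$

Applying this to (3) bounds the weighted regret of a state by the energy of the states that influence it, minus its own energy.

**Lemma 3.7** *With the parameters of Theorem 3.5, every state satisfies*
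$$R_s\le\frac e\eta-\frac{E_s}{8D\eta_s}+\frac{D\Lambda}{\gamma^2\eta_s}\sum_{s'\to s}E_{s'}+2D\eta_s\sum_{t=0}^{K-1}\|g_s^t\|^2 .$$

The ratio $B$ is chosen so that the energy terms have a non-positive sum over the states, which gives Theorem 3.5. Choosing $\rho$ then gives the following rates.

**Corollary 3.8** *The algorithm of Theorem 3.5 has regret*

1. *$O(\sqrt K\log^{L-1}K)$ with exact gradients, if $D_0<\infty$;*
2. *$O(K^{2/3}\log^{L-1}K)$ with sampled gradients, if $D_0<\infty$;*
3. *$\widetilde O(K^{1-1/(6H^2)})$ with sampled gradients in every levelled MDP, with parameters that depend only on $|S|,|A|,H,K$.*

## 4 Lower bounds

In this section the gradients are exact and $P$ is an arbitrary transition function of depth $L$. For given $K\geq2$, $\rho$, $\nu$ and step sizes, let $W$ be the supremum of the regret of (2) over all reward sequences. The parameters may be tuned to both $P$ and $K$. Unless stated otherwise, the positive constants $c,C,c_0,C_0,c_1$ depend only on $P$, and $c,C$ may change from line to line. The proofs are in Appendix B.

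**Theorem 4.1** *Suppose $\sum_jj^2\nu_j\le m$, which holds with $m=1$ without memory. For all step sizes, $W\ge cK^{L/(L+1)}$, where $c$ depends only on $P$ and $m$. If $L\ge2$ and the step sizes are equal, then $W\ge cK$.*

**Theorem 4.2** *There is $K_0$, depending only on $P$, such that for all $K\ge K_0$, all memory laws and all step sizes,*
$$W\ge c\sqrt K\log^{L-1}K .$$

### 4.1 Steering the iterates

Let $\Pi^\circ=\Pi_{1/(2|A|)}$, and let $\mu>0$ be the minimum of $d_s^\pi$ over $s\in S$ and $\pi\in\Pi^\circ$. The rewards can force the algorithm along any sufficiently slow path in $\Pi^\circ$.

**Lemma 4.3** *Let $(\pi^t)_{t\le K}$ be a path in $\Pi^\circ$ that is uniform for $t\le0$ and satisfies $\|\partial\pi_s^t\|_\infty\le\mu\eta_s/4$ for all $s,t$. Then for every policy $u$,*
$$W\ge\sum_s\frac1{\eta_s}\sum_{t=0}^{K-1}\frac{d_s^u}{d_s^{\pi^t}}\,\langle\partial\pi_s^{t+1},u_s-\pi_s^t\rangle . \tag{5}$$

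A steady drift penalizes small step sizes, and rewards that oppose the current policy penalize large ones.

**Lemma 4.4** *There are $c_0,C_0$ with $c_0C_0\le\mu/16$ such that, if $W\le c_0K$, then every state satisfies*
$$\frac{M(K)}{C_0W}\le\eta_s\le\frac{C_0W}K . \tag{6}$$

### 4.2 Regret analysis

Two quantities describe the response of the memory at time scale $\tau$:
$$\lambda(\tau)=\frac{M(\tau)}\tau,\qquad q(\tau)=\frac1{M(\tau)}\sum_{j\ge1}\nu_j\min\Big(\frac{j^2}\tau,\tau\Big).$$
Roughly, $\lambda$ is the push needed to sustain an oscillation at this scale, and $q$ bounds the fraction of the push that the learner gains back as negative regret. When $q$ is small, a loop along one edge produces large regret.

**Lemma 4.5** *There is $c_1$ with the following property. Let $W\le c_0K$, $s\to s'$ and $\zeta=\min(1,\sqrt{\eta_s/\eta_{s'}})$. If $\tau\in[1,K]$ satisfies $\lambda(\tau)\le\zeta\eta_{s'}$ and $q(\tau)\le c_1\zeta$, then*
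$$W\ge cK\,\lambda(\tau)\,\zeta/\eta_{s'} .$$

A memory law can keep $q$ large at all scales only by making $M(K)$ large, and this is costly by (6).

**Lemma 4.6** *For every memory law there is $\tau\in[K^{0.6},K^{0.9}]$ with $q(\tau)\le14\log(2M(K))/\log K$.*

These lemmas force the step sizes to grow along every edge. Multiplying the ratios along a longest path and comparing with (6) proves both theorems.

### 4.3 Comparing the updates

For exact gradients and every $P$ with $D_0<\infty$ and $L\ge2$, the upper and lower bounds match:

| Update | Best worst-case regret |
|---|---|
| No memory, one step size | $\Theta(K)$ |
| No memory, one step size per state | $\Theta(K^{L/(L+1)})$ |
| Any memory law, one step size per state | $\Theta(\sqrt K\log^{L-1}K)$ |

When $L=1$ the actions do not affect the occupancies, and all three rates are $\Theta(\sqrt K)$. Theorem 4.1 also shows that the memory has to be long. A fixed window, or an exponential average with a fixed rate, cannot improve on the second row.

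## 5 Conclusion and limitations

Projected policy gradient can be made a no-regret method for changing rewards without estimating any occupancy. Graded step sizes suffice for sublinear regret, and power-law memory brings the rate to $\sqrt K$ times one logarithm per edge of the longest chain of influences. The argument relies on the levels, since it needs the influence graph to be acyclic.

Our rates are sharp in $K$ only. The bound of Theorem 3.5 is exponential in $L$, and a direct implementation of (2) stores all past iterates. The lower bounds concern exact gradients, step sizes that are constant in time, and one memory law shared by all states. They do not exclude a smaller power of the logarithm for other update rules. The bounds for sampled gradients hold in expectation, and we do not know whether their exponents are optimal for (2).

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

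A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

V. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

C. Daskalakis, D. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. In *NeurIPS*, 2020.

T. Dim and Y. Mansour. Regret minimization of tabular policy gradient. Manuscript.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. In *NeurIPS*, 2022.

P. V. Hai and J. Rosenfeld. The gradient descent method from the perspective of fractional calculus. arXiv:1911.08058, 2019.

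C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. In *ICML*, 2020.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

S. Klein, S. Weissmann, and L. Döring. Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. In *ICLR*, 2024.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

C. Lubich. Discretized fractional calculus. *SIAM Journal on Mathematical Analysis*, 1986.

H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In *NeurIPS*, 2021.

Z.-M. Ma and M. Röckner. *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*. Springer, 1992.

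G. Neu, A. György, and C. Szepesvári. The online loop-free stochastic shortest-path problem. In *COLT*, 2010.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NIPS*, 2013.

A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

S. Srinivasan, M. Lanctot, V. Zambaldi, J. Pérolat, K. Tuyls, R. Munos, and M. Bowling. Actor-critic policy optimization in partially observable multiagent environments. In *NeurIPS*, 2018. Corrected version: arXiv:1810.09026.

V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire. Fast convergence of regularized learning in games. In *NIPS*, 2015.

J. Zhang, J. Kim, B. O'Donoghue, and S. Boyd. Sample efficient reinforcement learning with REINFORCE. In *AAAI*, 2021.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

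## A Proofs for section 3

**Proof:** [Of Lemma 3.1] Let $u^*$ attain the maximum in Definition 2.1, and set $u(a|s)=(1-|A|\rho)u^*(a|s)+\rho$. Then $u_s^*-u_s$ is $|A|\rho$ times a difference of two distributions. Since action values lie in $[0,H]$, (1) gives $V_t^{u^*}(s_0)-V_t^u(s_0)\le|A|H^2\rho$. By (1) again, $V_t^u(s_0)-V_t^{\pi^t}(s_0)$ is the conditional expectation of $\sum_sw_s(\pi^t)\langle g_s^t,u_s-\pi_s^t\rangle$ given the past. Summing over $t$ proves the lemma. □

**Proof:** [Of Lemma 3.2] The bounds on $w_s$ hold because both $u$ and $\pi$ lie in $\Pi_\rho$. For the second claim, we may assume that $\delta=\pi'-\pi$ vanishes at the states that do not influence $s$.

Let $p$ be a policy on the segment from $\pi$ to $\pi'$. For $s'$ in a level before that of $s$, let $P^p(s|s',a)$ be the probability of reaching $s$ from $(s',a)$ under $p$. The derivative of $d_s$ at $p$ in direction $\delta$ is
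$$\sum_{s'}d_{s'}^p\sum_a\delta_{s',a}P^p(s|s',a).$$
Put $k_{s'}=d_{s'}^p\max_aP^p(s|s',a)/d_s^p$. For each earlier level $h$, let $p'$ agree with $p$ except that it plays the maximizing actions on $S_h$. Then $\sum_{s'\in S_h}k_{s'}=d_s^{p'}/d_s^p\le D$, and hence $\sum_{s'}k_{s'}^2\le HD^2$.

Each block $\delta_{s'}$ sums to zero. The derivative of $\log d_s$ is therefore at most
$$\sum_{s'}\tfrac12k_{s'}\|\delta_{s'}\|_1\le\tfrac12\sqrt{|A|H}\,D\,\|\delta\|$$
in absolute value. Since $w_s\le D$, the derivative of $w_s$ is at most $\sqrt\Lambda\|\delta\|$ in absolute value. Integrating along the segment proves the claim. □

**Proof:** [Of Lemma 3.3] Write $x_t=\pi_s^t$. The optimality condition of the projection in (2) gives
$$\eta_s\langle g_s^t,u_s-x_{t+1}\rangle\le\sum_j\nu_j\langle x_{t+1}-x_{t+1-j},u_s-x_{t+1}\rangle=-\partial f_{t+1}-\frac12\sum_j\nu_j\|x_{t+1}-x_{t+1-j}\|^2 .$$
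Also,
$$\eta_s\langle g_s^t,x_{t+1}-x_t\rangle\le2\eta_s^2\|g_s^t\|^2+\tfrac18\|x_{t+1}-x_t\|^2 .$$
Since $\frac18\le\nu_1/4$, adding the two inequalities gives
$$\eta_s\langle g_s^t,u_s-x_t\rangle\le-\partial f_{t+1}-\frac14\sum_j\nu_j\|x_{t+1}-x_{t+1-j}\|^2+2\eta_s^2\|g_s^t\|^2 .$$
Multiply by $w_t\in[1/D,D]$ and sum over $t$. □

**Proof:** [Of Theorem 3.4] Here $\partial f_t=f_t-f_{t-1}$. Summation by parts and $0\le f_t\le1$ give
$$-\sum_{t=1}^Kw_{t-1}\partial f_t\le D+\sum_{t=1}^{K-1}|w_t-w_{t-1}| .$$
The projection is non-expansive, and $\eta_{s'}\le\epsilon\eta_s$ whenever $s'\to s$. Lemma 3.2 therefore gives $|w_t-w_{t-1}|\le\sqrt\Lambda\,\epsilon\eta_s\|g^{t-1}\|$. Substituting in (3) and using $\epsilon^L\le\eta_s\le\epsilon$,
$$\mathbb E\sum_sR_s\le|S|D\epsilon^{-L}+|S|\sqrt\Lambda\,G\epsilon K+2DG^2\epsilon K .$$
We have $\epsilon^{-L}=\epsilon K=K^{L/(L+1)}$, $\sqrt\Lambda\le GD^2/2$ and $D,G\geq1$. Lemma 3.1 completes the proof. □

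**Proof:** [Of Lemma 3.6] Let $N_k=\sum_{j>k}\nu_j$, so that $M(K)=\sum_{k=0}^{K-1}N_k$. By (4), $\sum_kN_kz^k=(1-z)^{-\gamma}$. Hence $M(K)$ is the coefficient of $z^{K-1}$ in $(1-z)^{-1-\gamma}$, and
$$M(K)=\prod_{k=1}^{K-1}(1+\gamma/k)\le\exp(\gamma(1+\log K))=e .$$

Expanding the squares shows that $F(\phi)=\sum_t\phi_t\partial\phi_t$. For $|z|=1$ let $\hat\phi(z)=\sum_t\phi_tz^t$. The operator $\partial$ multiplies this transform by $\psi(z)=(1-z)^{1-\gamma}$, with the principal branch. Since $1-z$ has non-negative real part, $|\arg\psi|\le(1-\gamma)\cdot90^\circ$. Thus
$$\operatorname{Re}\psi\ge\sin(\gamma\cdot90^\circ)\,|\psi|\ge\gamma|\psi| .$$
Let $\int$ denote the average over the unit circle. Parseval's identity gives $F(\phi)=\int\operatorname{Re}\psi\,|\hat\phi|^2$, and with Cauchy–Schwarz,
$$\Big|\sum_t\phi_t\partial\xi_t\Big|\le\int|\psi||\hat\phi||\hat\xi|\le\frac1\gamma\int\operatorname{Re}\psi\,|\hat\phi||\hat\xi|\le\frac1\gamma\sqrt{F(\phi)F(\xi)}.\qquad\square$$

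**Proof:** [Of Lemma 3.7] Suppose first that no state influences $s$. Then $w_t=1$, and
$$-\sum_{t=1}^K\partial f_t=\sum_j\nu_j\sum_{t=1}^K(f_{t-j}-f_t)\le\sum_j\nu_j\min(j,K)\le e .$$
The claim follows from (3) and $\eta_s\ge\eta$.

Otherwise $\ell(s)\ge1$. Let $\phi_t=w_{t-1}$ and $\xi_t=f_t-f_0$ for $1\le t\le K$, and let both be zero elsewhere. Since $f_t=f_0$ for $t\le0$, we have $\partial\xi_t=\partial f_t$ for $t\le K$.

For each $j$, there are $2\min(j,K)$ values of $t$ for which exactly one of $t,t-j$ lies in $\{1,\dots,K\}$. For these pairs we use $|\phi_t|\le D$ and $|\xi_t|\le1$. For pairs with both indices inside, we use Lemma 3.2 and the bound $|f_t-f_{t'}|\le\sqrt2\|\pi_s^t-\pi_s^{t'}\|$, which holds because the simplex has diameter $\sqrt2$. This gives
$$F(\phi)\le\frac\Lambda2\sum_{s'\to s}E_{s'}+eD^2,\qquad F(\xi)\le E_s+e .$$
By Lemma 3.6 and the inequality of arithmetic and geometric means,
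$$-\sum_{t=1}^Kw_{t-1}\partial f_t\le\frac{F(\xi)}{8D}+\frac{2DF(\phi)}{\gamma^2}\le\frac{E_s}{8D}+\frac{D\Lambda}{\gamma^2}\sum_{s'\to s}E_{s'}+\frac{3eD^3}{\gamma^2} .$$
The last term is at most $eB\le e\eta_s/\eta$. Substitute in (3) and divide by $\eta_s$. □

**Proof:** [Of Theorem 3.5] Sum Lemma 3.7 over the states. If $s'\to s$ then $\eta_s\ge B\eta_{s'}$, and by definition $B=8|S|D^2\Lambda/\gamma^2$. So the total coefficient of $E_{s'}$ is at most
$$-\frac1{8D\eta_{s'}}+\frac{|S|D\Lambda}{\gamma^2B\eta_{s'}}=0 .$$
Consequently,
$$\mathbb E\sum_sR_s\le\frac{e|S|}\eta+2D\eta B^{L-1}G^2K=(e+2)\,G\sqrt{|S|DB^{L-1}K}.$$
Lemma 3.1 completes the proof. □

**Proof:** [Of Corollary 3.8] For the first two claims take $D=D_0$, with $\rho=0$ and $\rho=K^{-1/3}/(2|A|)$ respectively. For the third, use the levels as ranks and take $D=\rho^{-(H-1)}$. The power of $1/\rho$ in the second term of Theorem 3.5 is then
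$$\tfrac12+(H-1)(3H-\tfrac52)\le3H^2-1 .$$
With $\rho=K^{-1/(6H^2)}/(2|A|)$, both terms are $\widetilde O(K^{1-1/(6H^2)})$. □

## B Proofs for section 4

All the rewards below have one form. Given a policy $\pi$ and a vector $z$ with $\|z\|_\infty\le1/4$, let
$$r(s,a)=\tfrac12+z_{s,a}-\langle\pi_s,z_s\rangle\in[0,1]. \tag{7}$$
Under $\pi$ the mean reward at every state is $1/2$, so $V^\pi$ is constant on each level. Hence $Q^\pi(s,\cdot)$ equals $z_s$ plus a multiple of the all-ones vector. That multiple affects neither the projection in (2) nor the inner product in (1). The algorithm is deterministic, so rewards defined recursively from its iterates form a sequence that can be fixed in advance.

**Proof:** [Of Lemma 4.3] In episode $t$ use (7) with $\pi=\pi^t$ and $z_s=\partial\pi_s^{t+1}/(\eta_sd_s^{\pi^t})$. The hypothesis gives $\|z\|_\infty\le1/4$. If the iterates agree with the path up to time $t$, then the next iterate at $s$ is
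$$prox_\rho\Big(\sum_j\nu_j\pi_s^{t+1-j}+\partial\pi_s^{t+1}\Big)=\pi_s^{t+1}.$$
So the algorithm follows the path, and (1) gives (5). □

**Proof:** [Of Lemma 4.4] Fix $s$ and two actions, called $1$ and $2$. Let $v\in\mathbb R^A$ equal $1$ at the first, $-1$ at the second and $0$ elsewhere. In both constructions all other states stay uniform.

*Small steps.* Let $\pi_s^t=\pi_s^0+b(t/K)v$ for $0\le t\le K$, where
$$b=\min\Big(\frac1{2|A|},\frac{\mu\eta_sK}{4M(K)}\Big).$$
Then $\partial\pi_s^t=bM(t)v/K$ for $t\geq1$, so Lemma 4.3 applies. Let $u$ play action $1$ at $s$ and be uniform elsewhere. The occupancy ratio at $s$ is $1$, and $\langle v,u_s-\pi_s^t\rangle\ge1/2$. Since $M(t)\ge tM(K)/K$, (5) gives
$$W\ge\frac{bM(K)}{4\eta_s}\ge c\min\Big(K,\frac{M(K)}{\eta_s}\Big). \tag{8}$$

*Large steps.* Let $p_t=\langle v,\pi_s^t\rangle$, and let $\sigma_t\in\{-1,1\}$ be its sign, with $\sigma_t=1$ if $p_t=0$. Use (7) with $\pi=\pi^t$, $z_s=-\sigma_tv/4$ and $z=0$ at all other states. The occupancy of $s$ is a constant $d\ge\mu$. By (1), the regret against the uniform policy is $\frac d4\sum_{t=0}^{K-1}|p_t|$.

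The projection maps a vector $y$ with sum one to the vector with entries $\max(\rho,y_a-\theta)$, for some $\theta\ge0$. By induction, every action other than $1,2$ keeps probability at most $1/|A|$. So actions $1$ and $2$ have total probability at least $2/|A|$.

If one of the two has probability $\rho$ at time $t+1$, then $|p_{t+1}|\ge1/|A|$. Otherwise $p_{t+1}=\sum_j\nu_jp_{t+1-j}-\sigma_t\eta_sd/2$. In both cases
$$|p_{t+1}|+\sum_j\nu_j|p_{t+1-j}|\ge\min(1/|A|,\ \mu\eta_s/2).$$
Summed over $0\le t\le K-2$, the left side is at most $2\sum_{t=0}^{K-1}|p_t|$. Therefore
$$W\ge cK\min(1,\eta_s). \tag{9}$$

If $W/K$ is below a small enough constant, the minima in (8) and (9) are attained by their second arguments. This gives (6). Decreasing $c_0$ ensures $c_0C_0\le\mu/16$. □

**Proof:** [Of Lemma 4.5] Write $\lambda=\lambda(\tau)$, $q=q(\tau)$ and $\omega=1/\tau$.

*A base policy.* The occupancy $d_{s'}^\pi$ is affine in $\pi_s$. Since $s\to s'$, its slope in some direction $v$, a difference of two coordinate vectors, is not identically zero on $\Pi_0$. This slope is a polynomial in $\pi$, and $\Pi_{3/(4|A|)}$ has non-empty interior relative to $\Pi_0$. So the slope is nonzero at some $\bar\pi\in\Pi_{3/(4|A|)}$. After possibly replacing $v$ by $-v$, adding $xv$ to $\bar\pi_s$ multiplies $d_{s'}$ by $1-\beta x$, for some $\beta>0$. We fix one such choice for each edge, so these objects depend only on $P$.

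Let $\kappa=1/(4|A|)$. The comparator $u$ equals $\bar\pi$, except that $u_{s'}=\bar\pi_{s'}+\kappa v$.

*The path.* Let $T=\lceil K/2\rceil$ and $n=K-T\ge K/3$. For a constant $b>0$ chosen below, let
$$x_k=b\zeta\sin\omega k,\qquad y_k=b(1-\cos\omega k)\qquad(k\ge0),$$
and $x_k=y_k=0$ for $k<0$. For $t\ge0$ the path is the ramp $\pi^0+\min(t/T,1)(\bar\pi-\pi^0)$, with $x_{t-T}v$ added at $s$ and $y_{t-T}v$ added at $s'$. We require $b\le\min(\frac1{8|A|},\frac\mu{16},\frac1{2\beta})$, so the path stays in $\Pi^\circ$.

Applying $\partial$ to the ramp gives entries of size at most $2M(K)/K$. By (6) and $c_0C_0\le\mu/16$, this is at most $\mu/8$ times the smallest step size. Since $\min(2,\omega j)\le2\min(j,\tau)/\tau$, we also have
$$|\partial x_k|\le2b\zeta\lambda\le2b\zeta^2\eta_{s'}\le2b\eta_s,\qquad|\partial y_k|\le2b\lambda\le2b\eta_{s'} .$$
So Lemma 4.3 applies.

Split the factor $\partial\pi^{t+1}$ in (5) into its ramp and oscillating parts. The occupancy ratios are at most $1/\mu$. Hence the ramp contributes at most $CM(K)$ divided by the smallest step size, in absolute value, and this is at most $CW$ by (6). Since $\|v\|^2=2$, the oscillations contribute
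$$\Gamma=-\frac2{\eta_s}\sum_{k=0}^{n-1}x_k\,\partial x_{k+1}+\frac2{\eta_{s'}}\sum_{k=0}^{n-1}\frac{\kappa-y_k}{1-\beta x_k}\,\partial y_{k+1}.$$
Thus $\Gamma\le CW$, and it remains to bound $\Gamma$ from below.

*The response to an oscillation.* Let
$$\chi=\chi_1+i\chi_2=\sum_j\nu_j\big(e^{i\omega}-e^{-i\omega(j-1)}\big).$$
For $j\le\tau$ the bracket is within $\omega^2j^2$ of $i\omega j$. For $j>\tau$ it is within $3$ of $i$. Since $\lambda=\sum_j\nu_j\min(\omega j,1)$ and $\lambda q=\sum_j\nu_j\min(\omega^2j^2,1)$, we get $|\chi-i\lambda|\le3\lambda q$. Taking $c_1\le1/6$,
$$\chi_2\ge\lambda/2,\qquad|\chi_1|\le3\lambda q,\qquad|\chi|\le2\lambda .$$
The sequences $x,y$ differ from their two-sided trigonometric extensions only at negative times, and there by at most $2b$. With $N_k=\sum_{j>k}\nu_j$, it follows that for $k\geq0$,
$$\partial x_{k+1}=b\zeta(\chi_1\sin\omega k+\chi_2\cos\omega k)+O(N_k),$$
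$$\partial y_{k+1}=b(\chi_2\sin\omega k-\chi_1\cos\omega k)+O(N_k).$$

*Summing the loop.* We make three reductions in $\Gamma$.

1. We have $(\kappa-y_k)/(1-\beta x_k)=\kappa-y_k+\kappa\beta x_k+O(b^2\zeta)$. Dropping the remainder changes $\Gamma$ by at most $Cnb^3\lambda\zeta/\eta_{s'}$, with $C$ independent of $b$.
2. Dropping the $O(N_k)$ terms changes each sum by $O(M(K))$, because $\sum_{k<K}N_k=M(K)$.
3. The remaining summands are constants plus sinusoids of frequencies $\omega$ and $2\omega$ and amplitude $O(\lambda)$. As $\omega\le1$, the sinusoids have partial sums $O(\lambda\tau)$, and $\lambda\tau=M(\tau)\le M(K)$.

By (6), the last two reductions change $\Gamma$ by at most $CW$. The constant parts of the summands in the two sums are $b^2\zeta^2\chi_1/2$ and $b^2(\kappa\beta\zeta\chi_2-\chi_1)/2$. Using $\zeta^2/\eta_s\le1/\eta_{s'}$,
$$\Gamma\ge\frac{nb^2\lambda}{\eta_{s'}}\Big(\frac{\kappa\beta\zeta}2-6q-Cb\zeta\Big)-CW .$$
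Choose $c_1\le\kappa\beta/48$ for all edges, and choose $b$ so that $Cb\le\kappa\beta/8$. The bracket is then at least $\kappa\beta\zeta/4$. Together with $\Gamma\le CW$ and $n\ge K/3$, this proves the lemma. □

**Proof:** [Of Lemma 4.6] Let $\bar M(\tau)=\sum_j\nu_j\frac{j\tau}{j+\tau}$. For $\tau\ge1$ we have $1/2\le\bar M(\tau)\le M(\tau)$, and
$$\tau\bar M'(\tau)=\sum_j\nu_j\frac{j^2\tau}{(j+\tau)^2}\ge\frac14q(\tau)M(\tau)\ge\frac14q(\tau)\bar M(\tau).$$
So the derivative of $\log\bar M$ with respect to $\log\tau$ is at least $q/4$. Integrating over $\tau\in[K^{0.6},K^{0.9}]$ gives $\frac{0.3}4\log K\cdot\min q\le\log(2M(K))$, where the minimum is over this interval. □

**Proof:** [Of Theorem 4.1] In this proof constants may also depend on $m$. Let $\epsilon=W/K$. Both claims hold if $\epsilon$ exceeds a small constant, so assume that it does not. By (6) and $M(K)\ge1$, all step sizes lie in $[1/(C_0\epsilon K),\,C_0\epsilon]$.

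Fix an edge $s\to s'$, define $\zeta$ as in Lemma 4.5, and let $\tau=m/(\zeta\eta_{s'})$. Since $\min(\eta_s,\eta_{s'})\le\zeta\eta_{s'}\le\eta_{s'}$, we have $\tau\in[1,K]$ for small $\epsilon$. From $1\le M(\tau)\le m$,
$$\frac{\zeta\eta_{s'}}m\le\lambda(\tau)\le\zeta\eta_{s'},\qquad q(\tau)\le\frac m\tau=\zeta\eta_{s'}\le c_1\zeta .$$
Lemma 4.5 gives $\zeta^2\le C\epsilon<1$, and hence $\eta_s\le C\epsilon\,\eta_{s'}<\eta_{s'}$. For equal step sizes this is a contradiction, which proves the second claim.

For the first claim, multiply along a path with $L-1$ edges to get $1/(C_0\epsilon K)\le(C\epsilon)^{L-1}C_0\epsilon$. Thus $\epsilon^{L+1}\ge c/K$. □

**Proof:** [Of Theorem 4.2] We may assume that $W\le\sqrt K\log^{L-1}K$. For large $K$, (6) applies, and it gives
$$1\le M(K)\le C_0^2W^2/K\le C_0^2\log^{2L-2}K . \tag{10}$$
If $L=1$ this already proves the theorem, so let $L\ge2$.

For $K$ above a threshold that depends only on $P$, (6) and (10) give $M(K)\le K^{0.02}$ and $K^{-0.52}\le\eta_s\le K^{-0.48}$ for all $s$. Take $\tau$ from Lemma 4.6. On every edge $s\to s'$ we have $\zeta\ge K^{-0.02}$, and therefore
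$$\lambda(\tau)\le K^{-0.58}\le\zeta\eta_{s'},\qquad K\lambda(\tau)\zeta/\eta_{s'}\ge K^{1-0.9-0.02+0.48}=K^{0.56}.$$
If $q(\tau)\le c_1\zeta$, Lemma 4.5 would give $W\ge cK^{0.56}$, which contradicts our assumption for large $K$. So on every edge,
$$\zeta<\frac{q(\tau)}{c_1}\le\bar q:=\frac{14\log(2M(K))}{c_1\log K}.$$
By (10), $\bar q<1$ for large $K$. Hence $\eta_s\le\bar q^2\eta_{s'}$ on every edge. Multiplying along a longest path and using (6),
$$\frac{M(K)}{C_0W}\le\bar q^{\,2L-2}\,\frac{C_0W}K .$$
Rearranging,
$$W^2\ge cK\log^{2L-2}K\cdot\frac{M(K)}{\log^{2L-2}(2M(K))} .$$
The function $x/\log^{2L-2}(2x)$ is bounded below on $[1,\infty)$ by a positive constant that depends only on $L$. This completes the proof. □
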